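\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled]{algorithm2e}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Single-Period Convex Energy Sharing Markets of Any Size Clear to Relative Accuracy $\epsilon$ in $O(\log(1/\epsilon))$ Bidding Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An energy sharing platform knows the network but not the prosumers' costs, so it clears the market by repeatedly quoting prices and collecting best responses. Existing bounds on the number of rounds grow polynomially with the market size, a condition number, or the inverse accuracy. We show that none of these is necessary when each prosumer trades a single quantity. For private Lipschitz convex costs, private capacity limits and convex network constraints satisfying a standard feasibility condition, a deterministic algorithm needs $O(\log(1/\epsilon))$ rounds, with an absolute constant. It returns a feasible dispatch and nodal prices at which the total lost profit is at most $\epsilon$ times a known bound on marginal costs times the total flexible capacity. A matching lower bound holds with two prosumers. We also determine where fast clearing ends, assuming public operating sets and replies that include their cost. If each prosumer trades two coupled quantities, $O(\log^3(1/\epsilon))$ rounds give an $\epsilon$-optimal dispatch in a market of any size. With three quantities and general polyhedral coupling, every process, even a randomized one, needs $\Omega(\epsilon^{-1/10})$ rounds in the worst case.
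\end{abstract}

\begin{IEEEkeywords}
prosumers, networked energy sharing, bidding algorithm, round complexity, separable convex optimization
\end{IEEEkeywords}

\section*{Nomenclature}
\subsection{Indices, Sets, and Functions}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$y_i,h_i,S_i$}]
\item[$i,k$] Indices of prosumers and stages.
\item[$\cP_i$] Operating set of prosumer $i$.
\item[$\cQ,\cX$] Trades and dispatches allowed by the network.
\item[$J_i,C_i$] Cost and adjusted cost of prosumer $i$.
\item[$\phi_i,G_i$] Maximal profit and lost profit of prosumer $i$.
\end{IEEEdescription}
\subsection{Parameters}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$y_i,h_i,S_i$}]
\item[$I,T$] Numbers of prosumers and of quantities each trades.
\item[$D_i$] Required energy reduction of prosumer $i$.
\item[$a$] Market sensitivity.
\item[$\Lambda$] Known bound on marginal costs.
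\item[$W_i,W$] Flexible capacity of prosumer $i$, and its total.
\end{IEEEdescription}
\subsection{Decision Variables}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$y_i,h_i,S_i$}]
\item[$p_i,q_i,\lambda_i$] Production adjustment, purchase, and price.
\item[$x_i,z_i$] Provisional dispatch and price.
\item[$y_i,h_i,S_i$] Reference price, radius, and sum of past radii.
\end{IEEEdescription}

\section{Introduction}

\IEEEPARstart{R}{ooftop} generation, batteries and flexible loads allow large numbers of customers to buy and sell energy locally \cite{parag}. The information needed to organize such trade is divided. A platform knows what the network can carry, while each prosumer alone knows what an adjustment costs. The usual solution is iterative bidding: the platform quotes prices, the meters reply, and the prices are revised. Each round requires communication with every participant, and all rounds must fit in one market interval. The number of rounds therefore limits how far such a market can be scaled.

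Chen, Zhao, Low and Wierman \cite{chen} designed a networked sharing market whose regulated equilibrium solves a separable convex program. For quadratic costs, they prove that their bidding algorithm converges when the market sensitivity $a$ exceeds a threshold determined by the costs. They give no rate. Their efficiency bound improves as $a$ grows, whereas their experiments show that bidding slows down. They also observe that running time varies little with system size, and they leave general convex costs and capacity limits for future work; these had been treated without a network in \cite{chen2}. This raises a basic question. How many rounds does a sharing market need, and must that number grow with its size or its efficiency?

One line of work uses gradient or splitting methods, such as the alternating direction method of multipliers (ADMM) \cite{kraning}. The standard guarantee for general convex costs is $O(1/\epsilon)$ rounds \cite{heyuan}. Logarithmic dependence on $\epsilon$ is available under further regularity, at the expense of a condition number \cite{giselsson}. Flat cost segments and capacity limits can make that number infinite. Recent studies of sharing markets speed up clearing through explicit best-response functions \cite{liu} or through learning \cite{uccini}.

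A second line avoids condition numbers but pays for dimension. Cutting-plane methods take a number of rounds roughly proportional to the number of prices \cite{ny,paesleme}. The closest result is that of Dong \emph{et al.} \cite{dong}, who minimize a sum of convex functions of total dimension $m$ with $O(m\log(m/\epsilon))$ queries to individual terms. Their queries are chosen one after another. For separable objectives, Hochbaum and Shanthikumar \cite{hs} use successively finer piecewise linear approximations, whose size depends on the dimension and on subdeterminants of the constraint matrix. Chubanov \cite{chubanov} gives a polynomial method for general linear constraints. Without separability, polynomially many rounds are necessary even with many queries per round \cite{nem,bubeck}. We know of no earlier bound for general separable convex costs that is logarithmic in $1/\epsilon$ and free of both dimension and conditioning.

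This paper proves such a bound and locates its limit. Accuracy is measured relative to the total flexible capacity times a bound on marginal costs. There are three contributions.

1) \textbf{A Bidding Algorithm for Markets of Any Size.} For single-period prosumers with Lipschitz convex costs and convex network constraints, $O(\log(1/\epsilon))$ rounds suffice. The constant is absolute. The meters answer the same questions as in \cite{chen}; only the platform's rule changes.

2) \textbf{Optimality and Incentives.} Two prosumers on one line already require $\Omega(\log(1/\epsilon))$ rounds. The algorithm also runs at $a=\infty$, where its target is the social optimum. For smooth costs and public, slack capacity limits, the price regulation of \cite{chen} then makes truthful replies approximately optimal against deviations over the whole process.

3) \textbf{The Limit of Fast Clearing.} Suppose that operating sets are public and replies include their cost. Polylogarithmically many rounds still suffice when each prosumer trades two coupled quantities. With three, and general polyhedral coupling, polynomially many can be necessary.

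Section \ref{sec:model} describes the market, and Section \ref{sec:alg} presents the algorithm and the main result, Theorem \ref{thm:main}. Section \ref{sec:prop} gives the matching lower bound (Theorem \ref{thm:lower}) and the incentive property (Proposition \ref{prop:ic}). Section \ref{sec:multi} treats two and three quantities (Theorems \ref{thm:two} and \ref{thm:three}). Extensions, an example and conclusions follow in Sections \ref{sec:ext}--\ref{sec:concl}. All proofs are in the appendices.

\section{Networked Energy Sharing Market}
\label{sec:model}

\subsection{Problem description}
There are $I\ge2$ prosumers. Prosumer $i$ meets a required reduction $D_i$ by adjusting its production by $p_i\in\cP_i=[p_i^{\min},p_i^{\max}]$, at convex cost $J_i(p_i)$, and buying $q_i=D_i-p_i$. The vector $q$ must lie in a compact convex set $\cQ$. Under DC power flow with distribution factors $\pi_{il}$,
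\begin{equation}\label{eq:dc}
\cQ=\Big\{q:\ \sum_i q_i=0,\ -\tilde F_l\le\sum_i\pi_{il}q_i\le F_l,\ \forall l\Big\}.
\end{equation}
Put $\cX=D-\cQ$. A dispatch is \emph{feasible} if it lies in $\cX\cap\prod_i\cP_i$. For $a\in(0,\infty]$, define the adjusted cost
\[
C_i(p_i)=J_i(p_i)+\frac{(D_i-p_i)^2}{2a(I-1)}.
\]
The target of the bidding process is
\begin{equation}\label{eq:target}
C^*=\min_{p\ \mathrm{feasible}} C(p),\qquad C(p)=\sum_i C_i(p_i).
\end{equation}
Let $p^*$ be a minimizer. For $a=\infty$ it is a social optimum. For finite $a$, quadratic costs, the network \eqref{eq:dc} and slack capacity limits, it is the regulated equilibrium dispatch of \cite[Theorem 1]{chen}.

Write $W_i=p_i^{\max}-p_i^{\min}$ and $W=\sum_iW_i$. We assume:

\textbf{B1}: A feasible dispatch exists. If $\cX$ is not a polytope, some feasible dispatch lies in its relative interior.

\textbf{B2}: Each $C_i$ is convex and $\Lambda$-Lipschitz on $\cP_i$, where $\Lambda>0$.

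The platform knows $\cX$ and $\Lambda$. It knows neither the costs nor the capacity limits. One value of $\Lambda$ serves for all $a\ge1$.

\subsection{Bidding rounds}
In one \emph{round}, the platform quotes a price $r_i$ to each prosumer, using all previous replies. The prosumer returns any
\begin{equation}\label{eq:reply}
p_i(r_i)\in\arg\max_{p\in\cP_i}\{r_ip-C_i(p)\}.
\end{equation}
For quadratic costs without limits, this is the prosumer update of \cite{chen}, whose bid $b_i=D_i-p_i+ar_i$ carries the same information. As in that paper, we take the replies to follow the prescribed rule. Deviations are considered in Section \ref{sec:ic}.

Let $\phi_i(r_i)$ be the maximum in \eqref{eq:reply}. The \emph{lost profit} of a dispatch $p\in\cP_i$ at price $r$ is
\begin{equation}\label{eq:G}
G_i(p,r)=\phi_i(r)-rp+C_i(p)\ \ge 0.
\end{equation}
It is convex in $r$, with subgradient $p_i(r)-p$.

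\subsection{Approximate equilibrium}
Prices $\lambda$ \emph{support} a dispatch $p\in\cX$ if $p$ minimizes $\lambda^\top p$ over $\cX$. For \eqref{eq:dc}, this says that $\lambda$ has the form of locational marginal prices: a common energy price plus congestion charges on binding lines.

\begin{definition}
A feasible dispatch $p$ is \emph{$\epsilon$-optimal} if $C(p)-C^*\le\epsilon\Lambda W$. A pair $(p,\lambda)$ is an \emph{$\epsilon$-equilibrium} if $p$ is feasible, $\lambda$ supports $p$, and
\[
\sum_iG_i(p_i,\lambda_i)\le\epsilon\Lambda W.
\]
\end{definition}

Thus $\epsilon\Lambda$ bounds the lost profit per unit of flexible capacity. Feasibility and the price structure are exact.

\begin{proposition}\label{prop:eq}
Let $(p,\lambda)$ be an $\epsilon$-equilibrium and $q=D-p$.

1) The dispatch $p$ is $\epsilon$-optimal.

2) If $0\in\cQ$, the platform needs no subsidy: $\lambda^\top q\ge0$.

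3) If $D_i\in\cP_i$, then $J_i(p_i)+\lambda_iq_i\le J_i(D_i)+G_i(p_i,\lambda_i)$.

4) If $a<\infty$, then $\|p-p^*\|_2^2\le2a(I-1)\epsilon\Lambda W$. On the network \eqref{eq:dc}, the clearing rule of \cite{chen} maps the bids $b=q+a\lambda$ exactly to $(q,\lambda)$.
\end{proposition}

Appendix \ref{app:eq} contains the proof. By part 3), no prosumer is worse off than under self-sufficiency by more than its lost profit.

\section{Bidding Algorithm to Achieve Equilibrium}
\label{sec:alg}

The platform stores every reply and never asks the same question twice. For each prosumer it keeps a reference price $y_i$, which is always among the quoted prices, and a radius $h_i>0$. We omit the index $i$ when discussing one prosumer.

\subsection{Provisional clearing}
A \emph{cell} is an interval $[r,r^+]$ between consecutive quoted prices. It corresponds to a \emph{block} of production $[p(r),p(r^+)]$, whose marginal costs lie in the cell. The \emph{stepwise offer} prices each block at the endpoint of its cell that is farther from $y$. The \emph{interpolated offer} lets the marginal cost rise linearly from $r$ to $r^+$ along the block. Each offer defines a convex Lipschitz cost on $\cP_i$.

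To \emph{clear} a set of offers is to minimize their total cost over feasible dispatches and to take prices that support the minimizer and make it a best response under every offer. Such prices exist by B1 and the subdifferential sum rule \cite[Theorem 23.8]{rock}. On the network \eqref{eq:dc}, clearing stepwise offers is a linear program, and clearing interpolated offers is a convex quadratic program.

\subsection{Choice of quotes}
The numbers $\ell=2^j\Lambda$, $j\in\mathbb Z$, are called \emph{levels}. To \emph{quote level $\ell$} is to quote the two prices $y\pm3\ell/4$. We want a quote at roughly every dyadic distance from $y$, down to the radius $h$. As $y$ moves, distant quotes remain useful for longer than nearby ones. Algorithm \ref{alg} tracks this with a counter $S$ that bounds the distance traveled by $y$.

\begin{algorithm}[t]
\caption{Multiscale Bidding}\label{alg}
\KwIn{$\cX$, $\Lambda$, and a number $K$ of stages.}
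\textbf{Stage 0:} Set $y_i^0=0$, $h_i^0=2\Lambda$, $S_i^0=0$. Quote $0$ and $\pm3\Lambda/2$. Record all levels $\ell>2\Lambda$ as quoted, with the same replies as level $2\Lambda$.

\For{$k=1,\dots,K$}{
\textbf{platform update:} Clear the stepwise offers around $y^{k-1}$, obtaining dispatch $x^k$ and prices $z^k$. For each $i$, set
\begin{align*}
y_i^k&=y_i^{k-1}+(z_i^k-y_i^{k-1})/8,\\
h_i^k&=\max\{h_i^{k-1},|z_i^k-y_i^{k-1}|\}/8,\\
S_i^k&=S_i^{k-1}+h_i^k.
\end{align*}
A level $\ell$ is \emph{due} for $i$ if $\ell>h_i^k/2$ and $(S_i^{k-1},S_i^k]$ contains an odd multiple of $\ell/8$.

\textbf{prosumer update:} Each $i$ answers $y_i^k$ and the prices $y_i^k\pm3\ell/4$ of its due levels by \eqref{eq:reply}, one price per round.
}
\KwOut{the pair $(p,\lambda)$ obtained by clearing the interpolated offers.}
\end{algorithm}

By B2, the reply is $p_i^{\max}$ at every price above $\Lambda$ and $p_i^{\min}$ at every price below $-\Lambda$. The replies recorded in stage 0 are therefore correct, and only finitely many blocks have positive length.

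\subsection{Convergence}

\begin{theorem}\label{thm:main}
Suppose B1 and B2 hold. Algorithm \ref{alg} uses at most $3+11K$ rounds. Every provisional dispatch $x^k$ is feasible, and
\[
C(x^k)-C^*\le12\,(7/8)^k\Lambda W.
\]
For $0<\epsilon<1$ and $K=\lceil7.5\ln(18/\epsilon)\rceil$, the output is an $\epsilon$-equilibrium.
\end{theorem}

Theorem \ref{thm:main} is proved in Appendices \ref{app:lemmas} and \ref{app:main}. The number of rounds does not involve $I$, $a$, the network, or the curvature of the costs. An absolute error $\delta$ takes $O(\log(\Lambda W/\delta))$ rounds. No bound on the equilibrium prices is needed, which matters because congestion in a meshed network can push them beyond $\pm\Lambda$.

\emph{Economic intuition}: The platform cannot simply bisect each nodal price, because news about one prosumer may move another's price far from where it was last examined. Quotes at all scales prepare for any such move. Wherever the provisional price lands outside the radius, the provisional dispatch is a true best response at some price at least a quarter of the way there. Moving the reference price one eighth of the way therefore removes a fixed fraction of the lost profit. Averaging over the two prices $y\pm h$ extends this conclusion to small moves. The argument concerns one prosumer at a time, so the market size never enters.

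\textbf{Remark on related ideas.} Moving a reference price part of the way toward the prices of a master problem is Wentges' smoothing for Dantzig--Wolfe decomposition \cite{dw,wentges}. It is known to contract the duality gap in iterations that produce no improving column \cite{pessoa}. Using constant-factor models to obtain high accuracy is the principle of iterative refinement \cite{adil}. The additions here are a choice of quotes that gives contraction at every stage, and a schedule, resembling a binary counter, that maintains them with boundedly many questions.

\section{Properties of the Bidding Process}
\label{sec:prop}

\subsection{Optimality of the number of rounds}
A \emph{reply with cost} consists of $p_i(r_i)$ and the value $C_i(p_i(r_i))$. Even this extra information cannot improve the order of Theorem \ref{thm:main}.

\begin{theorem}\label{thm:lower}
Let $m\ge1$ be an integer and $\epsilon<64^{-m}/2$. There is a family of markets with two prosumers and one line, satisfying B1 and B2 with $a=\infty$, that has the following property. Every randomized process that finds an $\epsilon$-optimal dispatch with probability at least $2/3$ on each member needs at least $m/6$ rounds in the worst case, even if replies include costs.
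\end{theorem}

The proof, in Appendix \ref{app:lower}, adapts the classical one-dimensional argument \cite{ny}. Together, the two theorems show that the worst-case number of rounds is $\Theta(\log(1/\epsilon))$.

\subsection{Incentive for prosumers}
\label{sec:ic}
Since a large $a$ no longer slows the process, the platform may take $a=\infty$. The price regulation of \cite{chen} then charges prosumer $i$
\begin{equation}\label{eq:pay}
\max\{\lambda_iq_i,\ J_i'(p_i)q_i\}.
\end{equation}
As there, this requires that the marginal cost at the final dispatch be verifiable. Call a sequence of replies \emph{admissible} if it is nondecreasing in the price and equals $p_i^{\max}$ above $\Lambda$ and $p_i^{\min}$ below $-\Lambda$. The platform can enforce this when the limits are public.

\begin{proposition}\label{prop:ic}
In the setting of Theorem \ref{thm:main}, let $a=\infty$, let the capacity limits be public, and put $\delta=\epsilon\Lambda W$. Suppose that $J_i'$ is $M$-Lipschitz, where $M>0$, and that $x_i\pm\sqrt{2\delta/M}\in\cP_i$ for all $x\in\cX$. If the other prosumers reply truthfully, no admissible replies by prosumer $i$ reduce its production cost plus payment \eqref{eq:pay} by more than
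\[
3\sqrt{2M\delta}\,\max_{q\in\cQ}|q_i|.
\]
\end{proposition}

Appendix \ref{app:ic} gives the proof. The bound decreases geometrically with the number of rounds, and it covers adaptive deviations that anticipate all later quotes.

\section{Prosumers with Several Coupled Quantities}
\label{sec:multi}

Now let $p_i$ and $r_i$ be vectors in $\R^T$. Examples are active and reactive power, or energy in $T$ periods. In this section:

\textbf{B3}: The sets $\cP_i\subset\R^T$ and $\cX\subset\R^{IT}$ are compact, convex and public, and a feasible dispatch exists. Each $C_i$ is private, convex and $\Lambda$-Lipschitz on $\cP_i$ in the $\ell_1$ norm. Replies include costs.

We let $W_i$ be the $\ell_1$ diameter of $\cP_i$ and define $\epsilon$-optimality as before.

\subsection{Two quantities}

\begin{theorem}\label{thm:two}
Suppose B3 holds with $T=2$, and let $0<\epsilon<1/2$. A deterministic process finds an $\epsilon$-optimal dispatch in $O(\log^3(1/\epsilon))$ rounds, with an absolute constant.
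\end{theorem}

The process, given in Appendix \ref{app:two}, surrounds each reference price with squares of dyadic sizes. On a side of a square, lost profit is a nonnegative convex function of one variable. Such a function can be learned to within a constant factor, plus a small additive error, from logarithmically many quotes.

\subsection{Three quantities}

\begin{theorem}\label{thm:three}
There is $c>0$ such that, for every sufficiently small $\epsilon$, there are public polytopes $\cP_i\subset\R^3$ and $\cX$, with $I=O(\epsilon^{-11/10})$, and a bound $\Lambda$ with the following property. Every randomized process that finds an $\epsilon$-optimal dispatch with probability at least $2/3$ for all costs satisfying B3 needs at least $c\,\epsilon^{-1/10}$ rounds in the worst case.
\end{theorem}

Appendix \ref{app:three} contains the proof. It hides a chain of groups of prosumers, in which the costs of one group identify the next. This is pointer chasing \cite{nw}, with each pointer shared among a group by a linear code \cite{massey}. The main difficulty is that convexity allows the platform to mix chains. We prevent it from gaining by mixing by letting any two groups overlap in at most one position.

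The polytope $\cX$ couples the three quantities and is not claimed to have the form \eqref{eq:dc}. The theorem shows that Theorem \ref{thm:two}, which allows arbitrary convex coupling, cannot extend to $T=3$.

\section{Possible Extensions}
\label{sec:ext}

1) \textbf{Richer network models.} Theorem \ref{thm:main} uses only convexity of $\cQ$ and B1. It therefore covers contingency constraints, linearized voltage limits and convex relaxations of AC power flow. It says nothing about a nonconvex AC model whose relaxation is inexact.

2) \textbf{Storage with known dynamics.} Suppose a multi-period cost is a sum of private Lipschitz convex functions, each defined on an interval, of public linear expressions such as power, ramp and state of charge. If the meter answers a separate price for each term, every term can be treated as a prosumer, and the linear relations become part of $\cX$. For polyhedral networks, Theorem \ref{thm:main} then applies for any horizon, with one number per term in each round.

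3) \textbf{Sharper bounds.} We do not know whether $O(\log(1/\epsilon))$ rounds suffice for $T=2$, or what the correct exponent is for $T=3$.

\section{Case Studies}
\label{sec:case}

\subsection{A simple case with two prosumers}
This example is computed by hand. Let $J_1(p)=p$ and $J_2(p)=3p$ on $[0,2]$, with $D_1=D_2=1/2$, a line limit of $1$, and $a\ge3$. The solution of \eqref{eq:target} is $(1,0)$.

Under the algorithm of \cite{chen} with capacity limits, the price starts at zero and rises by $1/(2a)$ per round while nobody produces. Production begins only above the price $1-1/(2a)$, after about $2a$ rounds.

Now run Algorithm \ref{alg} with $\Lambda=4$. After the quotes $0$ and $\pm6$, both stepwise offers price the block $[0,2]$ at $6$. Hence $z_i^1=6$, $y_i^1=3/4$ and $h_i^1=1$, and the levels $1,2,4,8$ are due. The new offers are priced at $1.5$ and $3.75$, so $x^2=(1,0)$ for every $a\ge3$.

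\subsection{Comparison with previous work}
Table \ref{tab} lists guarantees for single-period prosumers. Here $\kappa$ is a condition number, and each source has its own normalization of $\epsilon$. The comparison concerns worst cases. We have not optimized our constants or run simulations, and simpler methods may be faster on well-conditioned instances.

\begin{table}[h]
\centering
\caption{Guarantees on the number of rounds}\label{tab}
\begin{tabular}{lll}
\hline
Method & Costs & Guarantee\\
\hline
Bidding in \cite{chen} & quadratic & convergence\\
ADMM \cite{heyuan} & convex & $O(1/\epsilon)$\\
ADMM \cite{giselsson} & finite $\kappa$ & $O(\sqrt\kappa\log(1/\epsilon))$\\
Sequential queries \cite{dong} & Lipschitz convex & $O(I\log(I/\epsilon))$\\
Algorithm \ref{alg} & Lipschitz convex & $O(\log(1/\epsilon))$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:concl}
Measured in rounds at a given relative accuracy, a single-period convex sharing market of any size is no harder to clear, up to a constant factor, than the hardest market with two prosumers. The conflict between efficiency and speed in fixed-sensitivity bidding comes from the platform's update rule and can be removed. With public operating sets and reported costs, fast clearing survives a second coupled quantity per prosumer but fails, for general coupling, with a third. It remains to identify which multi-period network and device models avoid this obstruction.

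\begin{thebibliography}{99}
\bibitem{parag} Y. Parag and B. K. Sovacool, ``Electricity market design for the prosumer era,'' \emph{Nature Energy}, vol. 1, 16032, 2016.
\bibitem{chen} Y. Chen, C. Zhao, S. H. Low, and A. Wierman, ``An energy sharing mechanism considering network constraints and market power limitation,'' arXiv:2203.04503, 2022.
\bibitem{chen2} Y. Chen, C. Zhao, S. H. Low, and S. Mei, ``Approaching prosumer social optimum via energy sharing with proof of convergence,'' \emph{IEEE Trans. Smart Grid}, vol. 12, 2021.
\bibitem{kraning} M. Kraning, E. Chu, J. Lavaei, and S. Boyd, ``Message passing for dynamic network energy management,'' arXiv:1204.1106, 2012.
\bibitem{heyuan} B. He and X. Yuan, ``On the $O(1/n)$ convergence rate of the Douglas--Rachford alternating direction method,'' \emph{SIAM J. Numer. Anal.}, vol. 50, 2012.
\bibitem{giselsson} P. Giselsson and S. Boyd, ``Linear convergence and metric selection for Douglas--Rachford splitting and ADMM,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
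\bibitem{liu} T. Liu, Y. Su, Z. Wang, and F. Liu, ``Clearing two-layer energy-sharing markets with voltage constraints via explicit best-response functions,'' arXiv:2605.23671, 2026.
\bibitem{uccini} L. Innocenti Uccini, A. Martin, and G. Belgioioso, ``Learning to clear peer-to-peer energy markets,'' arXiv:2611.21179, 2026.
\bibitem{ny} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{paesleme} R. Paes Leme and S. C.-W. Wong, ``Computing Walrasian equilibria: Fast algorithms and structural properties,'' \emph{Math. Program.}, vol. 179, 2020.
\bibitem{dong} S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, ``Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity,'' arXiv:2208.03811, 2022.
\bibitem{hs} D. S. Hochbaum and J. G. Shanthikumar, ``Convex separable optimization is not much harder than linear optimization,'' \emph{J. ACM}, vol. 37, 1990.
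\bibitem{chubanov} S. Chubanov, ``A polynomial-time descent method for separable convex optimization problems with linear constraints,'' \emph{SIAM J. Optim.}, vol. 26, 2016.
\bibitem{nem} A. Nemirovski, ``On parallel complexity of nonsmooth convex optimization,'' \emph{J. Complexity}, vol. 10, 1994.
\bibitem{bubeck} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, ``Complexity of highly parallel non-smooth convex optimization,'' arXiv:1906.10655, 2019.
\bibitem{rock} R. T. Rockafellar, \emph{Convex Analysis}. Princeton Univ. Press, 1970.
\bibitem{dw} G. B. Dantzig and P. Wolfe, ``Decomposition principle for linear programs,'' \emph{Oper. Res.}, vol. 8, 1960.
\bibitem{wentges} P. Wentges, ``Weighted Dantzig--Wolfe decomposition for linear mixed-integer programming,'' \emph{Int. Trans. Oper. Res.}, vol. 4, 1997.
\bibitem{pessoa} A. Pessoa, R. Sadykov, E. Uchoa, and F. Vanderbeck, ``Automation and combination of linear-programming based stabilization techniques in column generation,'' \emph{INFORMS J. Comput.}, vol. 30, 2018.
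\bibitem{adil} D. Adil, R. Kyng, R. Peng, and S. Sachdeva, ``Iterative refinement for $\ell_p$-norm regression,'' in \emph{Proc. SODA}, 2019.
\bibitem{nw} N. Nisan and A. Wigderson, ``Rounds in communication complexity revisited,'' \emph{SIAM J. Comput.}, vol. 22, 1993.
\bibitem{massey} J. L. Massey, ``Minimal codewords and secret sharing,'' in \emph{Proc. 6th Joint Swedish--Russian Workshop on Information Theory}, 1993.
\bibitem{radzik} T. Radzik, ``Newton's method for fractional combinatorial optimization,'' in \emph{Proc. FOCS}, 1992.
\end{thebibliography}

\appendices

\section{Proof of Proposition \ref{prop:eq}}
\label{app:eq}
Since $C_i(p_i^*)\ge\lambda_ip_i^*-\phi_i(\lambda_i)$,
\[
C(p)-C^*\le\sum_iG_i(p_i,\lambda_i)+\lambda^\top(p-p^*).
\]
The last term is nonpositive because $\lambda$ supports $p$. This proves 1). Support means that $q$ maximizes $\lambda^\top q$ over $\cQ$, which gives 2). Part 3) follows from $\phi_i(\lambda_i)\ge\lambda_iD_i-J_i(D_i)$ and $J_i\le C_i$.

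For 4), $C$ is strongly convex with modulus $1/(a(I-1))$, so 1) gives the distance bound. The rule of \cite{chen} minimizes $\|\lambda\|_2^2$ subject to $b-a\lambda\in\cQ$; that is, it projects $b$ onto $\cQ$. The projection of $q+a\lambda$ is $q$, because $\lambda$ is normal to $\cQ$ at $q$. \hfill$\square$

\section{Three Lemmas}
\label{app:lemmas}
All three lemmas concern a single prosumer. The construction is symmetric under a change of sign of prices and quantities, so we argue only on the side above the reference price.

\begin{lemma}\label{lem:grid}
At most five levels are due in any stage. After each stage $k\ge0$, every cell $[r,r^+]$ with $r\ge y^k$ satisfies
\begin{equation}\label{eq:grid}
r^+-y^k\le\max\{\tfrac34h^k,\ 4(r-y^k)\}.
\end{equation}
The mirror image holds below $y^k$.
\end{lemma}

\begin{proof}
Four levels lie in $(h^k/2,8h^k]$. Let $\ell_0$ be the smallest level above $8h^k$. For $\ell\ge\ell_0$, an odd multiple of $\ell/8$ is a multiple of $\ell_0/8>h^k$. The interval $(S^{k-1},S^k]$ has length $h^k$, so it contains at most one such number. A positive number is an odd multiple of $\ell/8$ for at most one level. Hence at most five levels are due.

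Odd multiples of $\ell/8$ are spaced $\ell/4$ apart. In particular, the level in $(h^k/2,h^k]$ is always quoted in stage $k$, including $k=0$.

Next fix a level $\ell>h^k/2$. Let $m\le k$ be the last stage for which $(S^{m-1},S^m]$ contains an odd multiple of $\ell/8$, or $m=0$ if there is none. Then $S^k-S^m<\ell/4$. We claim that $\ell>h^m/2$. This is the assumption if $m=k$, and otherwise
\[
h^m\le8h^{m+1}\le8(S^k-S^m)<2\ell.
\]
So $\ell$ was quoted in stage $m$. Since $|y^j-y^{j-1}|\le h^j$ for all $j$, we have $|y^k-y^m|<\ell/4$. Thus some quote lies in $[y^k+\ell/2,\,y^k+\ell]$.

Put $d=r^+-y^k$. If $d>h^k$, take the level with $\ell<d\le2\ell$. It exceeds $h^k/2$, and its quote lies below $r^+$. Hence $r-y^k\ge\ell/2\ge d/4$. If $\frac34h^k<d\le h^k$, the level in $(h^k/2,h^k]$ has a quote at a distance in $(\frac38h^k,\frac34h^k]$ above $y^k$. Again $r-y^k\ge d/4$.
\end{proof}

For $x\in\cP_i$, define the averaged lost profit
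\[
E^k(x)=\tfrac12\big[G(x,y^k-h^k)+G(x,y^k+h^k)\big].
\]

\begin{lemma}\label{lem:contract}
For each $k\ge1$, $E^k(x^k)\le\frac78E^{k-1}(x^k)$.
\end{lemma}

\begin{proof}
Write $y=y^{k-1}$, $h=h^{k-1}$, $x=x^k$ and $z=z^k\ge y$. The function $g=G(x,\cdot)$ is convex and nonnegative. We first find $s\in[y,z]$ such that
\begin{equation}\label{eq:s}
g(s)=0,\qquad s-y\ge(z-y)/4\ \text{ if } z-y>h.
\end{equation}

Suppose $z=y$. Blocks whose cells lie below $y$ are priced strictly below $y$, and the others strictly above. So $x=p(y)$, and we take $s=y$.

Suppose $z>y$, and let $[r,r^+]$ be the cell with $y\le r<z\le r^+$. Its block is priced at $r^+$. Earlier blocks are priced below $z$ and later ones above $z$. If $z<r^+$, then $x=p(r)$ and we take $s=r$. If $z=r^+$, then $p(r)\le x\le p(r^+)$. Thus $g$ has a nonpositive subgradient at $r$ and a nonnegative one at $r^+$, so it has a global minimizer $s\in[r,z]$. Its minimum is zero, because it vanishes at any subgradient of $C_i$ at $x$. In both cases $s\ge r$, and \eqref{eq:grid} gives \eqref{eq:s}.

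By an affine change of the argument of $g$, assume $y=0$ and $h=1$. Put $u_\pm=y^k\pm h^k$. We must show that
\[
g(u_-)+g(u_+)\le\tfrac78\,[g(-1)+g(1)].
\]

\emph{Case 1: $z>1$.} Here $u_-=0$ and $u_+=z/4\le s\le z$. Convexity gives $g(u_+)\le(1-\frac{z}{4s})g(0)\le\frac34g(0)$. The sum is at most $\frac74g(0)$, and $2g(0)\le g(-1)+g(1)$.

\emph{Case 2: $z\le1$.} Here $u_\pm=(z\pm1)/8$ and $0\le s\le z$. For $u\in[-1,s]$, convexity gives $g(u)\le\frac{s-u}{s+1}g(-1)$. If $u_+\le s$, the sum is at most
\[
\frac{2s-z/4}{s+1}\,g(-1)\le\frac{7s/4}{s+1}\,g(-1)\le\tfrac78\,g(-1).
\]
Otherwise $s<u_+\le1/4$. Then $g(u_-)\le\frac38g(-1)$, and $g(u_+)\le\frac{u_+-s}{1-s}g(1)\le\frac14g(1)$.
\end{proof}

\begin{lemma}\label{lem:final}
After stage $K$, let $p$ be a best response to a price $\lambda$ under the interpolated offer. For every $x\in\cP_i$,
\[
G(p,\lambda)\le3(\lambda-y^K)(p-x)+12E^K(x).
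\]
\end{lemma}

\begin{proof}
Omit $K$, assume $\lambda\ge y$, and put $g=G(x,\cdot)$ and $E=E^K(x)$. Take the cell with $y\le r\le\lambda<r^+$. For some $\theta\in[0,1)$,
\[
(\lambda,p)=(1-\theta)(r,p(r))+\theta(r^+,p(r^+)).
\]
Since $G$ vanishes at both endpoints, convexity of $\phi_i$ and $C_i$ yields
\begin{align}
G(p,\lambda)&\le\theta(1-\theta)(r^+-r)(p(r^+)-p(r))\nonumber\\
&=(r^+-\lambda)(p-p(r)).\label{eq:box}
\end{align}
By \eqref{eq:grid}, one of two cases holds.

\emph{Case 1: $r^+-y\le4(r-y)$.} Then $r^+-\lambda\le3(\lambda-y)$, so
\[
G(p,\lambda)\le3(\lambda-y)(p-x)+3(\lambda-y)(x-p(r)).
\]
The subgradient inequality for $g$ at $r$ gives $(r-y)(x-p(r))\le g(y)\le E$. As $0\le\lambda-y\le4(r-y)$, the last term is at most $12E$.

\emph{Case 2: $r^+-y\le\frac34h$.} The subgradient inequalities at $r^+$ and $r$ give
\[
h(p(r^+)-x)\le4g(y+h),\quad h(x-p(r))\le g(y-h).
\]
Hence $h(p(r^+)-p(r))\le8E$, and \eqref{eq:box} gives $G(p,\lambda)\le\frac32E$. Since $p\ge p(r)$, also $(\lambda-y)(x-p)\le\frac34g(y-h)\le\frac32E$. These bounds imply the claim.
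\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}
Stage 0 takes three rounds. By Lemma \ref{lem:grid}, each later stage takes at most eleven.

For a feasible $x$, define
\begin{align*}
G_0(x,y)&=\max_{x'\in\cX}y^\top(x-x')\ \ge0,\\
V^k(x)&=G_0(x,y^k)+\sum_iE_i^k(x_i).
\end{align*}
By \eqref{eq:G}, the terms linear in $x$ cancel, so $V^k(x)-C(x)$ does not depend on $x$. With $\Psi^k=V^k(p^*)\ge0$, we obtain
\begin{equation}\label{eq:V}
V^k(x)=\Psi^k+C(x)-C^*.
\end{equation}

The function $G_0(x^k,\cdot)$ is convex, and it vanishes at $z^k$ because $z^k$ supports $x^k$. Hence $G_0(x^k,y^k)\le\frac78G_0(x^k,y^{k-1})$. Adding Lemma \ref{lem:contract} over all prosumers gives $V^k(x^k)\le\frac78V^{k-1}(x^k)$. By \eqref{eq:V},
\begin{equation}\label{eq:rec}
\Psi^k+\tfrac18\big(C(x^k)-C^*\big)\le\tfrac78\Psi^{k-1}.
\end{equation}

Initially $G_0(p^*,0)=0$, and B2 gives
\begin{align*}
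G_i(p_i^*,2\Lambda)&\le3\Lambda(p_i^{\max}-p_i^*),\\
G_i(p_i^*,-2\Lambda)&\le3\Lambda(p_i^*-p_i^{\min}).
\end{align*}
Thus $\Psi^0\le\frac32\Lambda W$. Both terms on the left of \eqref{eq:rec} are nonnegative. Therefore $\Psi^k\le\frac32(7/8)^k\Lambda W$, and
\[
C(x^k)-C^*\le7\Psi^{k-1}\le12(7/8)^k\Lambda W.
\]

The output $p$ is feasible and supported by $\lambda$, so
\[
(\lambda-y^K)^\top(p-p^*)\le(y^K)^\top(p^*-p)\le G_0(p^*,y^K).
\]
Applying Lemma \ref{lem:final} with $x=p_i^*$ and summing,
\begin{align*}
\sum_iG_i(p_i,\lambda_i)&\le3G_0(p^*,y^K)+12\sum_iE_i^K(p_i^*)\\
&\le12\Psi^K\le18(7/8)^K\Lambda W.
\end{align*}
Since $7.5\ln(8/7)>1$, the stated $K$ makes this at most $\epsilon\Lambda W$. \hfill$\square$

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}
For each string $\sigma$ of signs, define a supply curve on $[-1,1]$. For the empty string, let $P_\emptyset(r)=r$. Prepending a sign gives
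\begin{align*}
P_{+\sigma}(r)&=\begin{cases}
-31/40,& r<-3/8,\\
\frac14+\frac18P_\sigma(8r+2),& -3/8\le r\le-1/8,\\
3/8,& r>-1/8,
\end{cases}\\
P_{-\sigma}(r)&=\begin{cases}
-3/8,& r<1/8,\\
-\frac14+\frac18P_\sigma(8r-2),& 1/8\le r\le3/8,\\
31/40,& r>3/8.
\end{cases}
\end{align*}
By induction, each curve is nondecreasing, has values in $[-1,1]$, and has integral zero. Extend it by $\operatorname{sign}(r)$ outside $[-1,1]$.

Choose $\sigma\in\{\pm1\}^m$ uniformly. Let $C_1$ be the conjugate of $\phi_1(r)=\int_{-1}^rP_\sigma$. It is convex and $1$-Lipschitz on $[-1,1]$, and $P_\sigma(r)$ is a valid reply. Let $C_2(p)=p^2/2$ on $[-1,1]$, $D=0$, and $\cX=\{p:p_1+p_2=0,\ |p_1|\le1\}$. Then $\Lambda=1$ and $W=4$.

The market clears where $P_\sigma(r)=-r$, which by induction gives $p_1^*=2\sum_{k=1}^m\sigma_k8^{-k}$. These values are at least $4\cdot8^{-m}$ apart. The total cost is $1$-strongly convex in $p_1$, so an $\epsilon$-optimal dispatch has $|p_1-p_1^*|\le\sqrt{8\epsilon}<2\cdot8^{-m}$. It therefore determines $\sigma$.

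The first $k$ signs determine a price interval $\mathcal R_k$ containing the $k$th nested copy. They also determine $P_\sigma$ and $\phi_1$ outside $\mathcal R_k$, because the integral over the copy does not depend on later signs. The two candidates for $\mathcal R_{k+1}$ are disjoint.

When $r$ is quoted, disclose further signs one at a time until $r$ lies outside the current interval or all signs are known. This determines the reply and its cost $rP_\sigma(r)-\phi_1(r)$. Each new sign ends the disclosure with probability at least $1/2$. So $R$ rounds disclose at most $2R$ signs in expectation, and all $m$ with probability at most $2R/m$. Undisclosed signs remain uniform. The success probability is thus at most $\frac12+R/m$, which forces $R\ge m/6$. \hfill$\square$

\section{Proof of Proposition \ref{prop:ic}}
\label{app:ic}
Let $(p,\lambda)$ be the truthful outcome and $(\hat p,\hat\lambda)$ the outcome of a deviation. Admissible replies extend to a nondecreasing supply curve equal to the capacity limits outside $[-\Lambda,\Lambda]$. They are therefore truthful replies for some cost satisfying B2. By Theorem \ref{thm:main}, the other prosumers' total lost profit is at most $\delta$ in both outcomes. From \eqref{eq:G},
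\[
(p_j-\hat p_j)(\lambda_j-\hat\lambda_j)\ge-G_j(p_j,\lambda_j)-G_j(\hat p_j,\hat\lambda_j).
\]
Both dispatches are supported, so $(p-\hat p)^\top(\lambda-\hat\lambda)\le0$. Now omit the index $i$ and put $\Delta=\hat q-q$. The two inequalities give
\begin{equation}\label{eq:mono}
\Delta(\hat\lambda-\lambda)\ge-2\delta.
\end{equation}

Let $\nu=\sqrt{2M\delta}$, $\bar q=\max_\cQ|q_i|$, $\mu=J'(p)$ and $\hat\mu=J'(\hat p)$. Then $|\lambda-\mu|\le\nu$, since otherwise moving $p$ by $\nu/M$ would gain more than $\delta$ at price $\lambda$. The truthful total cost is hence at most $J(p)+\mu q+\nu\bar q$. By convexity, the total cost of the deviation is at least
\[
J(p)+\mu q+\max\{(\hat\lambda-\mu)\hat q,\ (\hat\mu-\mu)\hat q\}.
\]
If $\hat q\Delta\le0$, the second entry is nonnegative. If $|\Delta|\le\nu/M$, it is at least $-\nu\bar q$. Otherwise \eqref{eq:mono} gives $(\hat\lambda-\lambda)\hat q\ge-2\delta\bar q/|\Delta|\ge-\nu\bar q$, so the first entry is at least $-2\nu\bar q$. The gain is at most $3\nu\bar q$. \hfill$\square$

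\section{Proof of Theorem \ref{thm:two}}
\label{app:two}
The next lemma uses the product argument from the analysis of Newton's method in \cite{radzik}.

\begin{lemma}\label{lem:segment}
Let $g\ge0$ be convex on $[0,L]$, and let $\delta>0$. Suppose each query returns a tangent line whose slope is at most $w$ in absolute value. After $O(\log(2+Lw/\delta))$ queries, the maximum $\check g$ of zero and the returned tangents satisfies $g\le\frac32\check g+\delta$ on $[0,L]$.
\end{lemma}

\begin{proof}
Start at $t_0=L$. Let $v_k$ and $s_k$ be the value and slope returned at $t_k$. Stop if $v_k\le\delta$ or $3s_kt_k\le v_k$. Otherwise continue at $t_{k+1}=t_k-v_k/(3s_k)>0$.

Let $t$ lie at or to the right of a minimizer of $g$, and let $k$ be the last index with $t_k\ge t$. Then $g(t)\le v_k$. Either $v_k\le\delta$, or the $k$th tangent is at least $\frac23v_k$ at $t$. The claimed bound follows at $t$. A symmetric pass from $0$ covers the remaining points.

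At an index where the pass continues, $\delta<v_k<3Ls_k$, so $\delta^2/(3L)<v_ks_k<3Lw^2$. For two consecutive such indices, the tangent inequality at $t_{k+1}$ gives
\[
\frac{v_{k+1}}{v_k}+\frac{s_{k+1}}{3s_k}\le1.
\]
Hence $v_{k+1}s_{k+1}\le\frac34v_ks_k$, which bounds the number of queries.
\end{proof}

Replace $\cX$ by its intersection with $\prod_i\cP_i$, and discard prosumers with $W_i=0$. Put $\mathcal B=[-\Lambda,\Lambda]^2$ and $\varrho=\epsilon\Lambda/8$. Each $C_i$ extends to a convex $\Lambda$-Lipschitz function on $\R^2$, whose subgradients lie in $\mathcal B$. Therefore
\begin{equation}\label{eq:conj}
C_i(p)=\max_{r\in\mathcal B}\{r^\top p-\phi_i(r)\},\qquad p\in\cP_i.
\end{equation}

\emph{Part 1: The process.} The platform maintains $x\in\cX$, numbers $c_i\ge C_i(x_i)$, and prices $y\in\mathcal B^I$. Define the nonnegative convex functions
\[
g_i(r)=\phi_i(r)-r^\top x_i+c_i,\quad g_0(y)=\max_{\xi\in\cX}y^\top(x-\xi),
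\]
and the gap
\begin{align}
\Delta&=g_0(y)+\sum_ig_i(y_i)\nonumber\\
&=\sum_ic_i+\sum_i\phi_i(y_i)-\min_{\xi\in\cX}y^\top\xi.\label{eq:gap}
\end{align}
Since $\sum_i\phi_i(y_i)\ge y^\top p^*-C^*$, we have $\Delta\ge C(x)-C^*$. Start with any $x\in\cX$, $y=0$, and $c_i=\min C_i+\Lambda W_i$, which one round reveals. Then $\Delta=\Lambda W$.

A reply with cost gives a tangent plane of $g_i$, whose slope has $\ell_1$ norm at most $W_i$. In each stage, quote $y_i$ and consider the squares $\|r-y_i\|_\infty=2^j\varrho$, for integers $j\ge0$ with $2^j\varrho\le2\Lambda$. Apply Lemma \ref{lem:segment}, with $\delta=\varrho W_i$, to the part of each side that lies in $\mathcal B$. This takes $O(\log^2(1/\epsilon))$ rounds. Let $\check g_i\le g_i$ be the maximum of zero and all these tangent planes.

Compute a saddle point $(z,x')$, with value $v$, of
\[
\min_{z\in\mathcal B^I}\ \max_{x'\in\cX}\ \Big\{z^\top(x-x')+\sum_i\check g_i(z_i)\Big\}.
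\]
The next state consists of $x'$, $y'=(y+z)/2$, and
\[
c_i'=c_i-\min_{r\in\mathcal B}\{\check g_i(r)+r^\top(x_i-x_i')\}.
\]
By $\check g_i\le g_i$ and \eqref{eq:conj}, $c_i'\ge C_i(x_i')$.

\emph{Part 2: Contraction.} The saddle-point conditions give $\sum_ic_i'=\sum_ic_i-v$ and $v=g_0(z)+\sum_i\check g_i(z_i)$. By \eqref{eq:gap}, the new gap is
\begin{equation}\label{eq:newgap}
\Delta'=g_0(y')-g_0(z)+\sum_i\big[g_i(y_i')-\check g_i(z_i)\big].
\end{equation}
Convexity gives $g_0(y')-g_0(z)\le\frac12g_0(y)$. We claim that
\begin{equation}\label{eq:claim}
g_i(y_i')\le\tfrac34g_i(y_i)+\check g_i(z_i)+\varrho W_i.
\end{equation}

If $\|z_i-y_i\|_\infty<\varrho$, then $g_i(z_i)\le\check g_i(z_i)+2\varrho W_i$, because both functions are $W_i$-Lipschitz and agree at $y_i$. Convexity gives \eqref{eq:claim}.

Otherwise, for some $\tau\in(\frac12,1]$, the point $u=y_i+\tau(z_i-y_i)\in\mathcal B$ lies on one of the squares. Thus
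\[
g_i(u)\le\tfrac32\big[(1-\tau)g_i(y_i)+\tau\check g_i(z_i)\big]+\varrho W_i.
\]
Since $y_i'=(1-\frac1{2\tau})y_i+\frac1{2\tau}u$,
\[
g_i(y_i')\le\Big(\frac14+\frac1{4\tau}\Big)g_i(y_i)+\frac34\check g_i(z_i)+\varrho W_i,
\]
which again gives \eqref{eq:claim}.

By \eqref{eq:newgap}, $\Delta'\le\frac34\Delta+\varrho W$. After $K$ stages, the gap is at most $[(3/4)^K+\epsilon/2]\Lambda W$. Hence $O(\log(1/\epsilon))$ stages suffice. \hfill$\square$

\section{Proof of Theorem \ref{thm:three}}
\label{app:three}
Let $H$ be a sufficiently large power of two, and put
\[
N=256H^2,\qquad n=128N^2H,\qquad b=\log_2(Nn).
\]

\emph{Part 1: One prosumer.} For $j=0,\dots,2N$, let
\[
v_j=\Big(1,\frac{j}{2N},\frac{j^2}{4N^2}\Big),\qquad \cP=\conv\{0,v_0,\dots,v_{2N}\}.
\]
Every prosumer has operating set $\cP$, so $W_i=3$. For $u=1,\dots,N$, call $v_{2u-1}$ \emph{mode $u$}. Let $L_u$ be the linear function with
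\[
L_u(v_j)=1-(j-2u+1)^2\quad\text{for all }j.
\]
Its coefficients are at most $\Lambda=8N^2$ in absolute value. A prosumer has a private set of \emph{costly} modes. Its cost is the maximum of zero and the functions $L_u$ of those modes.

The set $\cP$ is the union of $\conv\{0,v_0,v_2,\dots,v_{2N}\}$ and the tetrahedra $\conv\{0,v_{2u-2},v_{2u-1},v_{2u}\}$. The function $L_u$ is nonnegative on the $u$th tetrahedron and nonpositive on every other piece. The cost is therefore linear on each piece, and some best response is $0$ or a $v_j$. Costly modes have cost $1$, and the other vertices have cost $0$.

For any price $r$, the value $r^\top v_j$ is a polynomial in $j$ of degree at most two. So at most one odd $j$ beats both its neighbors, and this $j$ depends only on $r$. Break ties in a fixed order that favors $0$ and the even vertices. Then \emph{a reply and its cost depend on the status of at most one mode, which is determined by the price}.

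\emph{Part 2: The market.} The prosumers are the tuples $(t,\alpha,\beta,e)$, with layer $t\in\{1,\dots,H\}$, position $(\alpha,\beta)\in\mathbb F_n^2$, and $e\in\{0,1\}$. Thus $I=2Hn^2$. Identify the modes with $N$ distinct elements of the field $\mathbb F_n$. A \emph{group} of slope $u$ is a set $\{(\alpha,u\alpha+\beta_0):\alpha\in\mathbb F_n\}$, where $u$ is a mode. There are $Nn=2^b$ groups, and any two share at most one position.

Fix a binary linear code of length $n'=n+b$ whose minimum distance and dual distance both exceed $n'/10$. Such a code exists for large $n'$. Indeed, there are at most $2^{0.47n'}$ vectors of weight at most $n'/10$, and each nonzero one lies in a random subspace of dimension $\lfloor n'/2\rfloor$ or in its dual with probability at most $2^{1-\lfloor n'/2\rfloor}$. For large $H$ we have $n'/10\ge n/16+b$, and so:

(i) distinct codewords differ in at least $n/16$ of their first $n$ coordinates;

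(ii) any $n/16+b$ coordinates of a uniform codeword are independent and uniform.

Index the first $n$ coordinates by $\mathbb F_n$. The last $b$ coordinates of a codeword name a group, its \emph{successor}.

For each layer $t$ and group $\omega$, draw a secret codeword $\gamma_{t,\omega}$ independently and uniformly. Mode $u$ of prosumer $(t,\alpha,\beta,e)$ is costly exactly when $e\ne\gamma_{t,\omega}(\alpha)$, where $\omega$ is the group of slope $u$ through $(\alpha,\beta)$.

A \emph{plan} is any sequence $(\gamma_1,\dots,\gamma_H)$ of codewords. It visits groups $\omega_1,\dots,\omega_H$, where $\omega_1$ is fixed and $\omega_{t+1}$ is the successor of $\gamma_t$. Its dispatch assigns to $(t,\alpha,\beta,e)$ the mode given by the slope of $\omega_t$ if $(\alpha,\beta)\in\omega_t$ and $e=\gamma_t(\alpha)$, and assigns $0$ otherwise. Let $\cX$ be the convex hull of the dispatches of all plans. It does not depend on the secrets. The \emph{true plan} is defined recursively by $\gamma_t=\gamma_{t,\omega_t}$. It has cost zero, so $C^*=0$.

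\emph{Part 3: A good dispatch reveals the true plan.} Write $x\in\cX$ in any way as a mixture of plans. Let $\delta_t$ be the weight of the plans that differ from the true plan in one of the first $t$ codewords, with $\delta_0=0$.

Fix $t$, and let $u$ be the slope of the true group in layer $t$. Let $Z_t$ consist of the $n$ prosumers in that layer and group whose mode $u$ is costly. Their total cost is at least $\sum_{i\in Z_t}L_u(x_i)$. This expression is linear, so we can evaluate it plan by plan.

For a plan that visits the true group in layer $t$, it equals the number of the first $n$ coordinates in which $\gamma_t$ is wrong. This is nonnegative, and by (i) it is at least $n/16$ if the plan first deviates at $t$. A plan that visits another group must have deviated earlier. It activates at most one member of $Z_t$, so its value is at least $-4N^2$. Summing over the layers,
\begin{align*}
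C(x)&\ge\sum_{t=1}^H\Big[\frac n{16}(\delta_t-\delta_{t-1})-4N^2\delta_{t-1}\Big]\\
&\ge\Big(\frac n{16}-4N^2H\Big)\delta_H=\frac n{32}\,\delta_H.
\end{align*}
We have $\Lambda W=48N^2Hn^2=3n^3/8$. If $\epsilon\le1/(48n^2)$, an $\epsilon$-optimal dispatch has cost at most $n/128$, and thus $\delta_H\le1/4$. The platform can then identify the true plan as the heaviest plan in any decomposition of its output.

\emph{Part 4: Finding the true plan takes $H$ rounds.} Consider a process with $H-1$ rounds, and fix its random choices. By Part 1, each quote can be answered from one bit of one secret codeword. Disclose that bit. In addition, once more than $n/16$ distinct bits of a codeword have been requested, disclose all of it and call it \emph{exposed}. These disclosures can only help the platform.

Each layer receives at most $2n^2H$ requests in total. So at most $32nH$ of its $Nn$ codewords are ever exposed, a fraction of at most $1/(8H)$. Given the history, the secret codewords are independent and uniform subject to their disclosed bits. By (ii), the successor of an unexposed codeword is uniform.

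Let $\tau_k$ be the first layer whose true codeword is unexposed after round $k$, so that $\tau_0=1$. Suppose $\tau_k\le k+1\le H-1$. The history determines $\tau_k$ and the true group in that layer. It also determines the next requests, and hence which codewords will be exposed after round $k+1$. The true group in layer $\tau_k+1$ is uniform given this history. Therefore $\tau_{k+1}\le\tau_k+1$ with conditional probability at least $1-1/(8H)$.

By a union bound, with probability at least $7/8$ some true codeword is unexposed at the end. In that event, any guess of the true plan is correct with conditional probability at most $2^{-b}$. The success probability is at most $1/8+2^{-b}<2/3$. Averaging over the random choices of the process shows that it fails the requirement for some fixed costs.

Finally, $n=\Theta(H^5)$. Given a small $\epsilon$, take the largest power of two $H$ with $48n^2\le1/\epsilon$. Then $H=\Theta(\epsilon^{-1/10})$ and $I=\Theta(\epsilon^{-11/10})$. \hfill$\square$

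\end{document}
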